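# The Price of a Target Reward: Instance-Optimal Budget Policies for Iterative Synthetic Data Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

In iterative bootstrapping, a generative model is repeatedly trained on its own reward-filtered samples. Yang et al. (2025) bound the cost of first reaching a reward gap $\varepsilon$ by $O(\varepsilon^{-2})$ for exponentially growing batches, and compare this policy with constant and polynomial ones in the worst case. We determine the optimal cost on each instance, against adaptive policies that may know the optimum. For regular models with $d\ge2$ parameters and a bounded noise density, the optimal cost is $\Theta(\varepsilon^{-1})$, and exponential growth attains it. Polynomial growth of degree $\alpha$ costs $\Theta(\varepsilon^{-d(1+\alpha)/(2+d\alpha)})$, so exponential growth wins in order exactly when $d\ge3$. Our main theorem gives the leading constant of the optimal cost, up to a factor that tends to one with the effective dimension. A schedule fixed in advance attains this constant, while the best exponential policy can miss it by a factor of order $d$. The optimality results also cover discrete outputs, for batches of size at least $\varepsilon^{-1/2}$.

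## 1 Introduction

Many post-training pipelines create their own supervision. The model proposes outputs, a verifier keeps some, and the model is fine-tuned on what remains (Zelikman et al., 2022; Dong et al., 2023). Every round consumes computation, so one must decide how many samples to keep in each.

Yang et al. (2025) formalized this decision. They charge a policy for everything it spends until the expected reward first comes within $\varepsilon$ of its maximum. Their main theorem states that a suitable exponential policy is, in the worst case, no more expensive than any constant or polynomial policy. This compares three families of schedules. It leaves open a basic question: on a given problem, what is the least that any policy must spend?

The question is harder than its fixed-horizon counterpart. A policy may watch the trajectory and buy a large batch only after a favorable fluctuation. It is also credited with success as soon as one iterate is good. Lower bounds on the mean error at a fixed time exclude neither effect.

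We answer the question using a potential that measures the precision of the current parameter. Each sample raises this potential by a bounded amount in expectation, whatever the policy does. In high dimension the bound matches an explicit schedule.

Our hypotheses differ from those of Yang et al. Theirs force the gradient noise to vanish at an interior optimum, which excludes their Gaussian example. Appendix C.1 shows that, in the form used in their proofs, those hypotheses in fact favor constant policies. We therefore work with persistent noise, in a class that contains the Gaussian example. The algorithm and the cost are unchanged.

Our contributions are the following.

- In the Gaussian model, exponential growth is optimal among all adaptive policies up to a factor $1+O(d^{-1/3})$ (Section 3.2).
- In general models, we find the exact cost exponents of constant, polynomial and suitably slow exponential policies, and of the best adaptive policy (Theorems 4.1–4.3).
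- We identify the leading constant of the optimal cost in high dimension (Theorem 4.4, the main result).
- We give instances on which every exponential policy, however tuned, costs $\Omega(d)$ times the optimum (Theorem 4.5).

## 2 Related Work

**Synthetic Data and Iterative Bootstrapping.** Ferbach et al. (2024) prove convergence of curated retraining at the population level. Yi et al. (2025) and Sheen and Zhou (2026) bound the risk of verified retraining in linear regression. Liu et al. (2026) give finite-sample guarantees for self-improvement with curricula. These works bound performance after a prescribed number of rounds. The closest work to ours is Yang et al. (2025), from which we take the model, the cost and the Gaussian example.

**Growing Batch Sizes.** The update we study is a stochastic gradient step. At a fixed horizon, the $O(1/\varepsilon)$ complexity of geometric batch growth is classical (Byrd et al., 2012; see also Friedlander and Schmidt, 2012). Pasupathy et al. (2018) characterize which growth rates are efficient. Theorem 4.2 adapts this upper bound to the cost of first success.

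The rule that a batch should be proportional to the square root of its influence on the final error is also known. Wang et al. (2026) and Bordelon and Mori (2026) obtain it for predetermined schedules in linear regression models. Perko (2023) treats batch size as a control in a continuous-time approximation, and arXiv:2612.34814 compares adaptive batching with randomized plans in a minimax sense. To our knowledge, the instance-wise lower bounds for adaptive policies stopped at first success, their sharp constant, and the dimension-dependent exponents are new.

## 3 Problem Formulation and Preliminary Analysis

### 3.1 Problem Formulation

A generator $\mathcal P_\theta$ has density $p_\theta$ and parameter $\theta\in\Theta\subseteq\mathbb R^d$. Given a reward $\mathcal R(x)\in[0,1]$, put

$$r(\theta)=\mathbb E_{\mathcal P_\theta}\mathcal R,\qquad r^*=\sup_\Theta r,\qquad \Delta=r^*-r,\qquad F=\log(r^*/r).$$

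Starting from $\theta_0$, round $t$ has three steps.

> - **Generation.** Draw independent samples from $\mathcal P_{\theta_t}$.
> - **Selection.** Keep each sample $x$ with probability $\mathcal R(x)$, until $n_t$ are kept. Let $N_t$ be the number drawn.
> - **Updating.** Compute $\theta_{t+1}$ from the kept samples.

The kept samples are independent with law $\mathcal Q_{\theta_t}$, where $d\mathcal Q_\theta=\mathcal R\,d\mathcal P_\theta/r(\theta)$.

A *policy* $\pi$ chooses an integer $n_t\ge1$ at the start of round $t$. The choice may depend on the instance, on $\varepsilon$, on the whole past and on independent randomness. Generating a sample costs $c_{\rm g}\ge0$ and training on it costs $c_{\rm tr}\ge0$, not both zero. Define

$$\tau=\min\{t:\Delta(\theta_t)\le\varepsilon\},\qquad S_T=\sum_{t<T}n_t,\qquad \mathcal C(\pi,\varepsilon)=\mathbb E\sum_{t<\tau}(c_{\rm g}N_t+c_{\rm tr}n_t).$$

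Thus $\mathcal C$ is the expectation of the cost $C(\pi,T^*(\pi,\varepsilon))$ of Yang et al. We always take $\varepsilon\le r^*/2$. The target $\Delta\le\varepsilon$ is equivalent to $F\le\tilde\varepsilon$, where $\tilde\varepsilon=-\log(1-\varepsilon/r^*)\sim\varepsilon/r^*$.

### 3.2 Gaussian Case Study

**Generator and Reward.** Let $\mathcal P_\theta=\mathcal N(\theta,\sigma^2I_d)$ and $\mathcal R(x)=e^{-|x|^2/(2\kappa^2)}$. Take $c_{\rm g}=0$, $c_{\rm tr}=1$ and $\theta_0\ne0$.

**Updating via MLE.** Maximum likelihood returns the mean of the kept samples. With $q=\kappa^2/(\sigma^2+\kappa^2)$ and independent standard normal vectors $Z_t$,

$$\theta_{t+1}=q\theta_t+\sigma\sqrt{q/n_t}\,Z_t,\qquad F(\theta)=\frac{(1-q)|\theta|^2}{2\sigma^2}.\tag{1}$$

Yang et al. show that $n_t\propto q^{-t}$ is best among predetermined schedules with a fixed horizon. In high dimension, it remains nearly best when both restrictions are removed.

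**Theorem 3.1.** *Let $d\ge5$. For every $\varepsilon$ and every policy,*

$$\mathcal C(\pi,\varepsilon)\ge\frac{(d-4)\kappa^2}{2\sigma^2}\left(\frac1{\tilde\varepsilon}-\frac1{F(\theta_0)}\right).$$

*For a suitable $n_0=n_0(\varepsilon)\in[1,1/q)$, the policy $n_t=\lceil n_0q^{-t}\rceil$ satisfies, as $\varepsilon\to0$,*

$$\mathcal C(\pi,\varepsilon)\le(1+d^{-1/3})\left(1+2q^{-1}d^{-1/3}+o(1)\right)\frac{d\kappa^2}{2\sigma^2\tilde\varepsilon}.$$

The proof is in Appendix A. It shows that each sample adds at most $2\sigma^2/((d-4)\kappa^2)$ to the expectation of $1/F$. In a general model, different directions contract at different speeds, and we will need one such quantity for each possible number of remaining rounds.

## 4 Main Theoretical Results

We now turn to general models. All proofs are in Appendix B.

**Assumptions.** Assumptions B.1–B.3 are in force throughout this section. They require $F$ to be $\beta$-smooth and $\mu$-gradient dominated, with a unique minimizer $\theta^*$. The gradient noise must have nondegenerate covariance and bounded third moments.

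An instance is *diffuse* if this noise also has a uniformly bounded density. On a diffuse instance, every policy is called *admissible*. On other instances, such as those with discrete outputs, a policy is admissible if always $n_t\ge\varepsilon^{-1/2}$. Some restriction is necessary there (Appendix C.2).

**Updating via Gradient Descent.** With loss $l(x;\theta)=-\log p_\theta(x)$ and a learning rate $0<\eta<1/\beta$,

$$\theta_{t+1}=\theta_t-\frac{\eta}{n_t}\sum_{i=1}^{n_t}\nabla l(x_i;\theta_t).$$

In the Gaussian model, $\eta=\sigma^2$ recovers (1).

**Reward and Cost.** Let $\mathcal C^*(\varepsilon)$ be the infimum of $\mathcal C(\pi,\varepsilon)$ over admissible policies. Let $\bar c=c_{\rm tr}+c_{\rm g}/r^*$, the price of one kept sample at the optimum. Asymptotic notation refers to $\varepsilon\to0$ on a fixed instance.

We begin with constant and polynomial growth.

**Theorem 4.1 (Exact Cost of Constant and Polynomial Policies).** *On a diffuse instance, let $n_t=\lceil n_0(1+t)^\alpha\rceil$ with fixed $n_0\ge1$ and $\alpha\ge0$. If $\alpha=0$, let $n_0$ exceed a threshold depending only on the instance. Then*

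$$\mathcal C(\pi,\varepsilon)=\Theta\left(\varepsilon^{-d(1+\alpha)/(2+d\alpha)}\right).$$

For exponential growth, put $\rho=1-\eta\mu(2-\eta\beta)\in(0,1)$.

**Theorem 4.2 (Cost of the Exponential Policy).** *Let $n_t=\lceil n_0(1+u)^t\rceil$ with fixed $n_0\ge1$, $u>0$ and $(1+u)\rho<1$. Then $\mathcal C(\pi,\varepsilon)=O(1/\varepsilon)$, and this order is exact on diffuse instances. If $(1+u)^2\rho\le1$, the upper bound also holds for $n_0=\varepsilon^{-1/2}$.*

Every instance therefore has an admissible exponential policy of cost $O(1/\varepsilon)$. The next theorem compares it with all competitors.

**Theorem 4.3 (Instance Optimality of the Exponential Policy).** *If $d\ge2$, there is a constant $C$ such that every admissible policy satisfies*

$$\mathbb P(S_\tau\le B)\le C\varepsilon B\qquad\text{for all }B>0\text{ and }\varepsilon<\Delta(\theta_0).$$

*Consequently $\mathcal C^*(\varepsilon)=\Theta(1/\varepsilon)$. On a diffuse instance with $d=1$, we have $\mathcal C^*(\varepsilon)=\Theta(\varepsilon^{-1/2})$, and a constant policy attains this order.*

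In low dimension, many cheap rounds hit the target by chance. On diffuse instances this beats exponential growth for $d=1$, ties for $d=2$, and loses by a power of $1/\varepsilon$ for $d\ge3$.

To state the leading constant, let $H=\nabla^2F(\theta^*)$, $A=I-\eta H$ and $q=\|A\|<1$. Let $\Sigma$ be the covariance of $\nabla l(x;\theta^*)$ under $\mathcal Q_{\theta^*}$. Define

$$M_j=\frac{r^*\eta^2}{2}H^{1/2}A^j\Sigma A^jH^{1/2},\qquad a_j=\operatorname{tr}M_j,$$

$$K=\Big(\sum_{j\ge0}\sqrt{a_j}\Big)^2,\qquad D_J=\min_{0\le j<J}\frac{a_j}{\|M_j\|}.$$

Near the optimum, a batch of size $n$ contributes $a_j/n$ to the mean reward gap $j$ rounds later. The number $D_J\le d$ is an effective dimension.

**Theorem 4.4 (Sharp Cost over Adaptive Policies).** *Let $J\ge1$ be an integer.*

*(a) With $\omega=D_J^{-1}+q^J$,*

$$\limsup_{\varepsilon\to0}\varepsilon\,\mathcal C^*(\varepsilon)\le\bar cK\min\left\{4,\ (1+\omega^{1/3})(1+2\omega^{1/3})\right\}.$$

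*This bound holds even for the infimum over predetermined admissible schedules.*

*(b) For every $p>1$ with $2(p+1)<D_J$,*

$$\liminf_{\varepsilon\to0}\varepsilon\,\mathcal C^*(\varepsilon)\ge\bar cK\,(1-q^J)^2\left(1-\frac{2(p+1)}{D_J}\right)J^{-1/p}.$$

*(c) Consider a sequence of instances with $\operatorname{tr}\Sigma/\|\Sigma\|\to\infty$ and $c\le\eta\mu\le\eta\beta\le1-c$ for a fixed $c>0$. Along it, the upper and lower limits above, divided by $\bar cK$, both tend to $1$.*

Up to a small correction, the schedule in (a) makes a batch proportional to $\sqrt{a_j}$ when $j$ rounds remain after it. Since $a_j$ is a positive combination of the $2j$-th powers of the eigenvalues of $A$, this profile is exponential exactly when $H$ is a multiple of the identity. Otherwise exponential growth can be far from optimal.

**Theorem 4.5 (Exponential Policies Can Lose a Factor $d$).** *There is an absolute constant $c>0$ with the following property. For each $d\ge3$, there is a diffuse instance on which, for all small $\varepsilon$, every policy $n_t=\lceil n_0(1+u)^t\rceil$ costs at least $cd\,\mathcal C^*(\varepsilon)$. Here $n_0\ge1$ and $u\ge0$ may depend on $\varepsilon$.*

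For diffuse instances, the results can be summarized as follows.

> - **Constant and polynomial policies** have suboptimal order whenever $d\ge3$.
> - **Exponential policies** attain the optimal order among all policies whenever $d\ge2$.
> - **The optimal cost** is asymptotically $\bar cK/\varepsilon$ in high effective dimension. Feedback does not lower it, and exponential growth need not attain it.

## 5 Conclusion

We have replaced a worst-case comparison of three schedules by a description of the optimal cost on each instance. Exponential growth has the right dependence on the accuracy. The optimal constant is set by the local curvature and noise, and reaching it requires a schedule that accounts for every contraction rate. Models with a manifold of optimal parameters are a natural next case.

## A The Gaussian Case

### A.1 A Negative-Moment Inequality

The following lemma quantifies the superharmonicity of negative powers of a norm, an idea familiar from shrinkage estimation (Stein, 1981).

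**Lemma A.1.** *Let $G(y)=y^\top Py$ with $P\succ0$, let $\zeta\sim\mathcal N(0,S)$, and put $M=P^{1/2}SP^{1/2}$. If $p>0$ and $a:=\operatorname{tr}M-2(p+1)\|M\|>0$, then*

$$\mathbb E\,G(y+\zeta)^{-p}\le(G(y)+a)^{-p}\qquad\text{for all }y.$$

*Proof.* Fix $\delta>0$ and set $U(s,x)=G(x)+a(1-s)+\delta$ for $s\in[0,1]$. The function $f=U^{-p}$ is smooth with bounded derivatives, and

$$\partial_sf+\tfrac12\operatorname{tr}(S\nabla^2f)=pU^{-p-1}\left(a-\operatorname{tr}M+2(p+1)\frac{x^\top PSPx}{U}\right).$$

This is nonpositive because $x^\top PSPx\le\|M\|G(x)\le\|M\|U$. Hence $\mathbb Ef(s,y+\sqrt s\,\zeta)$ is nonincreasing in $s$. Compare $s=1$ with $s=0$ and let $\delta\downarrow0$. ∎

We also use the Cauchy–Schwarz inequality in the form

$$\frac{(x+y)^2}{s+t}\le\frac{x^2}{s}+\frac{y^2}{t}\qquad(s,t>0).\tag{2}$$

### A.2 Proof of Theorem 3.1

*Lower bound.* Apply Lemma A.1 with $p=1$ to (1), and then (2) with $x=q$ and $y=1-q$:

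$$\mathbb E\left[\frac1{F(\theta_{t+1})}\,\Big|\,\text{past},n_t\right]\le\frac1{q^2F(\theta_t)+(d-4)q(1-q)/(2n_t)}\le\frac1{F(\theta_t)}+\frac{2(1-q)}{(d-4)q}\,n_t.$$

Sum over $t<\min(\tau,T)$. Since $(1-q)/q=\sigma^2/\kappa^2$,

$$\frac{\mathbb P(\tau\le T)}{\tilde\varepsilon}\le\frac1{F(\theta_0)}+\frac{2\sigma^2}{(d-4)\kappa^2}\,\mathbb ES_\tau.$$

We may assume $\mathbb ES_\tau<\infty$, so that $\tau<\infty$ almost surely. Let $T\to\infty$.

*Upper bound.* Put $\delta=d^{-1/3}$ and $X=(1+\delta)d/(2\tilde\varepsilon)$. Choose an integer $T$ and $n_0\in[1,1/q)$ with $n_0q^{-T}=X$. By (1), $F(\theta_t)$ has the law of $|m_t+s_tZ|^2$, where $|m_t|^2=q^{2t}F(\theta_0)$ and

$$s_t^2=\frac{q(1-q)}2\sum_{k<t}\frac{q^{2(t-1-k)}}{n_k}\le\frac{q^t}{2n_0}.$$

Uniformly over $t=T+i$ with $i\ge0$, its mean is at most $\tilde\varepsilon/(1+\delta)+O(\tilde\varepsilon^2)$. Its variance satisfies

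$$2ds_t^4+4|m_t|^2s_t^2\le q^{2i}\tilde\varepsilon^2\left(\frac{2}{d(1+\delta)^2}+o(1)\right).$$

Chebyshev's inequality gives $\mathbb P(\tau>T+i)\le q^{2i}(2/(d\delta^2)+o(1))$. Also $S_T\le T+Xq/(1-q)$ and $n_{T+i}\le Xq^{-i}+1$. Therefore

$$\mathbb ES_\tau\le S_T+\sum_{i\ge0}n_{T+i}\,\mathbb P(\tau>T+i)\le\frac{Xq}{1-q}\left(1+\frac2{qd\delta^2}+o(1)\right).\qquad∎$$

## B The General Case

### B.1 Notation

We write $\theta^+$ for the result of one round from $\theta$ with $n$ kept samples. The gradient noise is $\xi_\theta=\nabla l(x;\theta)-\nabla F(\theta)$ with $x\sim\mathcal Q_\theta$, and its covariance is $\Sigma(\theta)$. Put

$$\zeta\sim\mathcal N(0,\eta^2\Sigma),\qquad G_j(y)=\frac{r^*}2\,y^\top A^jHA^jy.$$

Unless specified, constants $c,C>0$ may change between lines. They never depend on $\varepsilon$, $\theta$ or $n$.

### B.2 Assumptions

**Assumption B.1 (Parameter space and loss).** The set $\Theta$ is closed and convex, and updates from $\Theta$ stay in $\Theta$. The reward $r$ is positive and can be differentiated under the integral, so that $\mathbb E_{\mathcal Q_\theta}\nabla l(x;\theta)=\nabla F(\theta)$. If $c_{\rm g}>0$, then $\inf_\Theta r>0$.

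**Assumption B.2 (Reward landscape).** The function $F$ is $C^2$ with $\|\nabla^2F\|\le\beta<1/\eta$. It vanishes at an interior point $\theta^*\ne\theta_0$. For some $\mu>0$ and all $\theta\in\Theta$,

$$|\nabla F(\theta)|^2\ge2\mu F(\theta),\qquad F(\theta)\ge\tfrac\mu2|\theta-\theta^*|^2.$$

**Assumption B.3 (Persistent noise).** We have $\sup_\theta\mathbb E|\xi_\theta|^3<\infty$ and $\Sigma(\theta)\succeq\lambda I$ for some $\lambda>0$. The map $\Sigma(\cdot)$ is continuous at $\theta^*$.

*Remark.* For $\mathcal P_\theta=\mathcal N(\theta,\sigma^2I)$, one has $\nabla^2F=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}_{\mathcal Q_\theta}(x)$. With $\eta\le\sigma^2$, this gives two families of diffuse instances.

- Let $\Theta=\mathbb R^d$, $c_{\rm g}=0$ and $\mathcal R=e^{-U}$, where $U\ge0$ and $0\prec k_1I\preceq\nabla^2U\preceq k_2I$. The Cramér–Rao and Brascamp–Lieb inequalities place the covariance between $(\sigma^{-2}+k_2)^{-1}I$ and $(\sigma^{-2}+k_1)^{-1}I$. The Hessian bounds also control the density and the centered moments. This family contains Section 3.2.
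- Let $\mathcal R$ be any measurable reward with positive integral, supported in a ball of radius less than $\sigma$. Let $\Theta$ be a larger concentric closed ball. This family includes binary verifiers and allows $c_{\rm g}>0$.

### B.3 Preliminary Estimates

We have $\Delta\le F\le\frac\beta2|\theta-\theta^*|^2$, and $\Delta\le\varepsilon$ implies $|\theta-\theta^*|\le C\sqrt\varepsilon$. Near the optimum, $\Delta(\theta^*+y)=G_0(y)+o(|y|^2)$.

Smoothness and gradient domination give, with $b=\frac12\beta\eta^2\sup_\theta\mathbb E|\xi_\theta|^2$,

$$\mathbb EF(\theta^+)\le F(\theta)-\eta\left(1-\tfrac{\eta\beta}2\right)|\nabla F(\theta)|^2+\frac bn\le\rho F(\theta)+\frac bn.\tag{3}$$

The conditional mean of $N_t$ is $n_t/r(\theta_t)$, so

$$\bar c\,\mathbb ES_\tau\le\mathcal C(\pi,\varepsilon)\le C\,\mathbb ES_\tau.\tag{4}$$

The matrix $A$ is positive definite and commutes with $H$, and $q^2\le(1-\eta\mu)^2\le\rho$. It follows that $a_{j+J}\le q^{2J}a_j$, and hence

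$$\sum_{j\ge J}\sqrt{a_j}\le q^J\sqrt K.\tag{5}$$

**Lemma B.4 (Small balls).**

*(i) If the instance is diffuse or $ns\ge1$, then $\mathbb P(|\theta^+-\theta^*|\le s)\le(Cns^2)^{d/2}$. In particular, for admissible $n$,*

$$\mathbb P(\Delta(\theta^+)\le\varepsilon)\le(Cn\varepsilon)^{d/2}.\tag{6}$$

*(ii) On a diffuse instance, for each $R>0$ there are $n_R,c_R>0$ such that $n\ge n_R$ and $nF(\theta)\le R$ imply*

$$\mathbb P(\Delta(\theta^+)\le\varepsilon)\ge c_R\min(1,n\varepsilon)^{d/2}.$$

*Proof.* Let $\varphi$ be the characteristic function of $\xi_\theta$. Uniformly in $\theta$, we have $\varphi(v)=1-\frac12v^\top\Sigma(\theta)v+O(|v|^3)$. So $|\varphi(v)|\le e^{-\lambda|v|^2/4}$ on a fixed ball $|v|\le v_0$.

The inequality of Esseen (1966) states that every random vector $X$ in $\mathbb R^d$ satisfies

$$\sup_y\mathbb P(|X-y|\le t)\le C_d\,t^d\int_{|v|\le1/t}|\mathbb Ee^{iv\cdot X}|\,dv.$$

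If $ns\ge1$, apply it to the sum of the $n$ noise vectors with $t=ns\max(1/\eta,1/v_0)$. The right side is at most $C(ns)^dn^{-d/2}$, as required.

Now suppose the instance is diffuse. Plancherel's theorem gives $\int|\varphi|^2\le C$. The difference $Y$ of two independent copies of $\xi_\theta$ has bounded density, and has mass at least $1/2$ in a fixed ball. For $|v|\ge v_0$, the part of that ball where $v\cdot y$ lies within $a$ of $2\pi\mathbb Z$ has volume at most $Ca$. Choose $a$ so small that this part has mass at most $1/4$. Then

$$1-|\varphi(v)|^2=\mathbb E(1-\cos(v\cdot Y))\ge(1-\cos a)/4\qquad(|v|\ge v_0).$$

Let $f_{n,\theta}$ be the density of the noise sum divided by $\sqrt n$. In its Fourier inversion formula, the region $|v|>v_0\sqrt n$ contributes at most $Cn^{d/2}(1-c)^{n-2}$. On the remaining region, $\varphi(v/\sqrt n)^n$ is dominated by $e^{-\lambda|v|^2/4}$. For each $v$, its difference from $e^{-v^\top\Sigma(\theta)v/2}$ tends to zero uniformly in $\theta$. Thus $f_{n,\theta}$ approaches the $\mathcal N(0,\Sigma(\theta))$ density uniformly in both $\theta$ and the argument. Since $f_{n,\theta}\le Cn^{d/2}$ for each $n$, all these densities share one bound. This proves (i).

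For (ii), the conditional mean of $\sqrt n(\theta^+-\theta^*)$ is bounded when $nF(\theta)\le R$. The target is reached if this vector has norm at most $\sqrt{2\min(1,n\varepsilon)/\beta}$. For large $n$, the density $f_{n,\theta}$ is bounded below on any fixed bounded set, which gives the claim. ∎

### B.4 Proofs

**Proof of Theorem 4.1.** Put $T_\varepsilon=\varepsilon^{-d/(2+d\alpha)}$. By (4), it suffices to show that $\mathbb E\tau^{1+\alpha}=\Theta(T_\varepsilon^{1+\alpha})$.

Summing (6) gives $\mathbb P(\tau\le T)\le C(T/T_\varepsilon)^{1+d\alpha/2}$. This proves the lower bound.

For the upper bound, let $X_t=n_tF(\theta_t)$ and $\rho'=(1+\rho)/2$. Since $n_{t+1}/n_t\to1$, (3) gives, for large $t$,

$$\mathbb E[X_{t+1}\mid\text{past}]\le\rho'X_t+2b.$$

In particular $\sup_t\mathbb EX_t<\infty$. Set $R=8b/(1-\rho')$. When $\alpha=0$, the required threshold is $n_0\ge n_R$.

Let $\varepsilon$ be small and $t\ge T_\varepsilon$. By Lemma B.4(ii), a round started with $X_t\le R$ succeeds with probability at least $h=c_R(\varepsilon T_\varepsilon^\alpha)^{d/2}=c_R/T_\varepsilon$. With $P_t=\mathbb P(\tau>t)$ and $f_t=\mathbb E[X_t;\tau>t]$, this yields

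$$P_{t+1}\le P_t-h(P_t-f_t/R),\qquad f_{t+1}\le\rho'f_t+2bP_t.$$

Put $z_t=P_t+hf_t/(4b)$. Once $\varepsilon$ is small enough that $h\le1-\rho'$,

$$z_{t+1}\le\left(1-\frac h2\right)P_t+\frac{1+\rho'}2\cdot\frac{hf_t}{4b}\le\left(1-\frac h2\right)z_t.$$

Hence $\mathbb P(\tau>\lceil T_\varepsilon\rceil+i)\le Ce^{-ci/T_\varepsilon}$, which gives the moment bound. ∎

**Proof of Theorem 4.2.** Choose $R$ so that $\rho'=\rho+b/R<1/(1+u)$. Let $T$ be the first index with $n_0(1+u)^T\ge R/\varepsilon$. Then $S_{T+1}=O(1/\varepsilon)$.

For fixed $n_0$, we have $\rho^T\le(1+u)^{-T}=O(\varepsilon)$. In the case $n_0=\varepsilon^{-1/2}$, we have $\rho^T\le(1+u)^{-2T}=O(\varepsilon)$. Iterating (3) therefore gives

$$\mathbb EF(\theta_T)\le\rho^TF(\theta_0)+C/n_T=O(\varepsilon).$$

Let $f_t=\mathbb E[F(\theta_t);\tau>t]$, so that $f_t\ge\varepsilon\,\mathbb P(\tau>t)$. For $t\ge T$,

$$f_{t+1}\le\rho f_t+\frac b{n_t}\mathbb P(\tau>t)\le\rho'f_t.$$

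Thus $\mathbb P(\tau>T+i)\le C(\rho')^i$. Summing $n_t\mathbb P(\tau>t)$ and using (4) gives $O(1/\varepsilon)$.

On a diffuse instance, (6) gives $\mathbb P(\tau\le t+1)\le C(\varepsilon n_t)^{d/2}$. For fixed $n_0$, take the last $t$ at which this bound is at most $1/2$. Then $n_t\ge c/\varepsilon$, and that round is paid for with probability at least $1/2$. ∎

**Proof of Theorem 4.3.** For $d\ge2$, we have $\min(1,x^{d/2})\le x$. By (6), round $t$ therefore succeeds with conditional probability at most $C\varepsilon n_t$. The event $\{S_{t+1}\le B\}$ is determined before that round is sampled, so

$$\mathbb P(S_\tau\le B)\le C\varepsilon\,\mathbb E\sum_tn_t\mathbf 1\{S_{t+1}\le B\}\le C\varepsilon B.$$

Taking $B=1/(2C\varepsilon)$ gives $\mathcal C^*\ge c/\varepsilon$, and Theorem 4.2 matches this.

For $d=1$, (6) is at most $C\sqrt\varepsilon\,n_t$. The same argument gives $\mathcal C^*\ge c\varepsilon^{-1/2}$, and Theorem 4.1 with $\alpha=0$ matches it. ∎

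**Proof of Theorem 4.4(a).** Fix $g\in(\rho,1)$ and $\gamma,\delta>0$. Put

$$w_j=\sqrt{a_j/K}+\gamma g^j,\qquad B=\frac{(1+\delta)K}{\varepsilon},\qquad \nu_j=\lceil Bw_j+\varepsilon^{-1/2}\rceil.$$

A *block* consists of $L=\lceil\varepsilon^{-1/4}\rceil$ rounds with sizes $\nu_{L-1},\dots,\nu_0$. The policy repeats this block, and it is admissible.

*Step 1: the end of a block.* Let $\vartheta_j$ be the iterate when $j$ rounds of the block remain. Given the starting point $\vartheta_L$, (3) yields

$$\mathbb EF(\vartheta_j)\le\rho^{L-j}F(\vartheta_L)+Cg^{-j}/B.\tag{7}$$

Take any sequence $\varepsilon\to0$ and any starting points with $F(\vartheta_L)\le1/\varepsilon$. Put $y_j=\sqrt B(\vartheta_j-\theta^*)$. For fixed $j$, (7) gives $\limsup\mathbb E|y_j|^2\le Cg^{-j}$. Linearizing $\nabla F$ at $\theta^*$ then gives

$$y_j=Ay_{j+1}+z_j+o_{\mathbb P}(1),$$

where $z_j$ is $-\eta\sqrt B$ times the mean of $\nu_j$ noise vectors.

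By Assumption B.3, the conditional characteristic function of $z_j$ converges in probability to that of $\zeta/\sqrt{w_j}$. Any fixed number of the $z_j$ therefore converge jointly to independent Gaussians. Now

$$y_0=A^ky_k+\sum_{j<k}A^jz_j+o_{\mathbb P}(1),\qquad \limsup\mathbb E|A^ky_k|^2\le C(q^2/g)^k.$$

Letting $k\to\infty$ shows that $y_0$ converges in law to $\sum_jA^j\zeta_j/\sqrt{w_j}$, where the $\zeta_j$ are independent copies of $\zeta$. Hence

$$B\Delta(\vartheta_0)\Rightarrow Z^\top\Gamma Z,\qquad \Gamma=\sum_jM_j/w_j,\quad Z\sim\mathcal N(0,I).$$

We have $a_j/w_j\le\sqrt{Ka_j}$. So $\operatorname{tr}\Gamma\le K$, and splitting the sum at $J$ and using (5) gives $\|\Gamma\|\le\omega K$. The limit thus has mean at most $K$ and variance at most $2\omega K^2$.

Say that the block *fails* if $\Delta(\vartheta_0)>\varepsilon$. By the inequalities of Markov and Cantelli, this has probability at most $\phi+o(1)$, where

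$$\phi=\min\left\{\frac1{1+\delta},\ \frac{2\omega}{2\omega+\delta^2}\right\}.$$

The starting points were arbitrary, so the bound is uniform over $F(\vartheta_L)\le1/\varepsilon$.

*Step 2: the number of blocks.* Let $E_i$ be the event that the first $i$ blocks fail. Put $P_i=\mathbb P(E_i)$ and $f_i=\mathbb E[F(\theta_{iL});E_i]$. Step 1, Markov's inequality and (7) give

$$P_{i+1}\le(\phi+o(1))P_i+\varepsilon f_i,\qquad f_{i+1}\le\rho^Lf_i+C\varepsilon P_i.$$

So $P_i+\sqrt\varepsilon f_i$ starts at $1+o(1)$ and contracts by a factor $\phi+o(1)$ per block. The expected number of blocks started before $\tau$ is at most $\sum_iP_i\le(1+o(1))/(1-\phi)$.

*Step 3: the cost of a block.* If $c_{\rm g}>0$, then $F$ and $1/r$ are bounded. In that case (7) gives $\mathbb E[1/r(\vartheta_{j+1})]\to1/r^*$ for each fixed $j$, uniformly in the start. By dominated convergence in $j$, a block has conditional expected cost at most $(\bar c+o(1))B\sum_jw_j$. The rounding and the added $\varepsilon^{-1/2}$ contribute only $O(\varepsilon^{-3/4})$. If $c_{\rm g}=0$, the same bound is immediate.

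Since $\sum_jw_j=1+\gamma/(1-g)$, letting $\gamma\downarrow0$ gives

$$\limsup\varepsilon\,\mathcal C^*\le\bar cK\frac{1+\delta}{1-\phi}.$$

The choices $\delta=1$ and $\delta=\omega^{1/3}$ give the two bounds. ∎

**Proof of Theorem 4.4(b).** Put $\chi=1-2(p+1)/D_J$ and $\Lambda=J^{1/p}/\chi$. Define

$$\ell_j=\sum_{i=j}^{J-1}\sqrt{a_i},\qquad V_j(y)=\frac{\ell_j^2}{G_j(y)},\qquad W(y)=\Big(\sum_{j<J}V_j(y)^p\Big)^{1/p},$$

with $\ell_J=0$, $V_J=0$ and $W(0)=\infty$. The function $W$ is homogeneous of degree $-2$ and comparable to $|y|^{-2}$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

*Step 1: one Gaussian round.* Let $y\ne0$ and $j<J$. Apply Lemma A.1 to $G_j$, whose matrix $M$ is $M_j$. Since $G_j(Ay)=G_{j+1}(y)$, the lemma and (2) give

$$\|V_j(Ay+\zeta)\|_p\le\frac{(\ell_{j+1}+\sqrt{a_j})^2}{G_{j+1}(y)+\chi a_j}\le V_{j+1}(y)+\frac1\chi.$$

Minkowski's inequality in the index $j$ yields

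$$\|W(Ay+\zeta)\|_p\le W(y)+\Lambda.\tag{8}$$

*Step 2: one round of the algorithm.* Let $\overline W(\theta)=\min\{W(\theta-\theta^*),K/\varepsilon\}$. For admissible $n$, put $Y=\overline W(\theta^+)/n$. Choose $C_1\ge K$ with $W(y)\le C_1|y|^{-2}$.

The event $Y>x$ requires both $nx<K/\varepsilon$ and $|\theta^+-\theta^*|\le s$, where $s=\sqrt{C_1/(nx)}$. The first condition gives $s\ge\sqrt\varepsilon$, so Lemma B.4(i) applies:

$$\mathbb P(Y>x)\le(C/x)^{d/2}\qquad(x>0).$$

Since $2p<D_J\le d$, the variables $Y^p$ are uniformly integrable over all $\varepsilon$, $\theta$ and admissible $n$. In particular,

$$\|\overline W(\theta^+)\|_p\le Cn.\tag{9}$$

Fix $\delta>0$. We claim that there is $n_*$, independent of $\varepsilon$ and $\theta$, such that every admissible $n\ge n_*$ satisfies

$$\|\overline W(\theta^+)\|_p\le W(\theta-\theta^*)+(\Lambda+\delta)n.\tag{10}$$

Suppose not. Then there is a sequence of triples $(\varepsilon,\theta,n)$ with $n\to\infty$ along which

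$$\|Y\|_p>W(y)+\Lambda+\delta,\qquad y=\sqrt n(\theta-\theta^*).$$

Put $y^+=\sqrt n(\theta^+-\theta^*)$, so that $Y\le W(y^+)$. By (9), $y$ stays away from zero. After passing to a subsequence, there are two cases.

- Suppose $|y|\to\infty$. The mean of $y^+$ has norm at least $(1-\eta\beta)|y|$, and its variance is bounded. So $Y\to0$ in probability. Uniform integrability gives $\|Y\|_p\to0$, a contradiction.
- Suppose $y\to y_\infty\ne0$. Then $\theta\to\theta^*$, and Lyapunov's central limit theorem gives $y^+\Rightarrow Ay_\infty+\zeta$. Each truncation $\min(W,R)$ is bounded and continuous. Uniform integrability and (8) then give $\limsup\|Y\|_p\le W(y_\infty)+\Lambda$, again a contradiction.

This proves (10). We may replace $W(\theta-\theta^*)$ in (10) by $\overline W(\theta)$, because the left side never exceeds $K/\varepsilon$.

*Step 3: small batches.* Since $p>1$, we can choose $h>0$ so that $(h^p+(Cn_*)^p)^{1/p}\le h+\delta$, with $C$ from (9). This $h$ does not depend on $\varepsilon$. Define

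$$\Phi(\theta)=\left(h^p+\overline W(\theta)^p\right)^{1/p}.$$

Jensen's inequality gives $\mathbb E\Phi(\theta^+)\le(h^p+\|\overline W(\theta^+)\|_p^p)^{1/p}$. For $n<n_*$, this is at most $h+\delta\le\Phi(\theta)+\delta n$. For $n\ge n_*$, use (10) and the fact that $x\mapsto(h^p+x^p)^{1/p}$ is increasing and $1$-Lipschitz. Thus every state and every admissible $n$ satisfy

$$\mathbb E\Phi(\theta^+)\le\Phi(\theta)+(\Lambda+\delta)n.\tag{11}$$

*Step 4: stopping.* Consider any admissible policy with $\mathbb ES_\tau<\infty$. Sum (11) over $t<\min(\tau,T)$ and let $T\to\infty$. As $\Phi$ is bounded for fixed $\varepsilon$,

$$\mathbb E\Phi(\theta_\tau)\le h+W(\theta_0-\theta^*)+(\Lambda+\delta)\,\mathbb ES_\tau.$$

Uniformly on $\{\Delta\le\varepsilon\}$, we have $G_0(\theta-\theta^*)\le(1+o(1))\varepsilon$. Since $W\ge V_0$ and $\ell_0^2\le K$, it follows that $\Phi(\theta_\tau)\ge(1-o(1))\ell_0^2/\varepsilon$. The error term does not depend on the policy. By (4),

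$$\liminf\varepsilon\,\mathcal C^*\ge\frac{\bar c\,\ell_0^2}{\Lambda+\delta}.$$

Finally, (5) gives $\ell_0^2\ge(1-q^J)^2K$. Let $\delta\downarrow0$. ∎

**Proof of Theorem 4.4(c).** The eigenvalues of $\eta HA^{2j}$ lie in $[c^{2j+1},1]$. Hence $D_J\ge c^{2J}\operatorname{tr}\Sigma/\|\Sigma\|$, which tends to infinity for each fixed $J$. Also $q\le1-c$. In (a) and (b), first pass along the sequence of instances, then let $p\to\infty$, and then $J\to\infty$. ∎

**Proof of Theorem 4.5.** Let $m=d-1$. Take $\mathcal P_\theta=\mathcal N(\theta,I_d)$, $\eta=1$, $c_{\rm g}=0$, $c_{\rm tr}=1$, $\theta_0=e_d$ and

$$\mathcal R(x)=\exp\left(-\frac{x_1^2+\dots+x_m^2}2-\frac{x_d^2}{2m}\right).$$

Each coordinate follows (1). The contraction factor is $1/2$ in the first $m$ coordinates and $q=m/(m+1)$ in the last. Thus

$$a_j=\frac{r^*}2\left(m4^{-j-1}+q(1-q)q^{2j}\right).$$

Subadditivity of the square root gives $K\le2r^*m$. By Theorem 4.4(a), $\limsup\varepsilon\,\mathcal C^*\le8r^*m$.

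Now consider an exponential policy, and put $T=\lfloor(m/4)\log(1/\varepsilon)\rfloor$. For $1\le t\le T$, the last coordinate of $\theta_t$ is normal with mean $q^t\ge\varepsilon^{1/4}$. Success requires it to be $O(\sqrt\varepsilon)$. A normal density at distance $x$ from its mean is at most $1/x$, whatever its variance. Hence $\mathbb P(\tau\le T)=O(T\varepsilon^{1/4})=o(1)$, uniformly in $n_0$ and $u$.

Let $c_0=e^{-6}/64$ and $B=c_0m^2/\tilde\varepsilon$. We show that $\mathbb P(S_\tau\le B)\le1/4+o(1)$. If $S_{T+1}>B$, this follows from the previous paragraph.

Otherwise $(1+u)^T\le B$, so $\log(1+u)\le5/m$ for small $\varepsilon$. For $t\ge T\ge m$, each of the last $m$ batches up to round $t$ then has size at least $e^{-5}n_t/2$. Consequently, whenever $t\ge T$ and $S_{t+1}\le B$,

$$x_t:=\frac{8e\,n_t\tilde\varepsilon}m\le16e^6c_0=\frac14.$$

For round $t$ to succeed, the standard normal noise in the first $m$ coordinates must fall in a ball of squared radius $8n_t\tilde\varepsilon$. A ball of radius $s$ in $\mathbb R^m$ has volume at most $(2\pi es^2/m)^{m/2}$. The success probability is therefore at most $x_t^{m/2}\le2^{2-m}x_t$. Summing over these rounds gives at most $2^{2-m}\cdot8ec_0m\le16ec_0<1/4$.

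So every exponential policy costs at least $B/2\sim c_0r^*m^2/(2\varepsilon)$. Its ratio to $\mathcal C^*$ is at least $c_0m/16-o(1)$. ∎

## C Discussion

### C.1 Connection with the Assumptions of Yang et al.

Write $\mathcal L(\theta)=\mathbb E_{\mathcal Q_\theta}l(x;\theta)$. Yang et al. assume a bounded parameter set and a nonnegative, Lipschitz, $\beta$-smooth negative log-likelihood with $c_3\mathcal L\le\Delta\le c_2\mathcal L$. At an interior optimum, this forces $l(x;\theta^*)=0$, and hence $\nabla l(x;\theta^*)=0$, for almost every kept sample. The Gaussian model does not have this property.

They also assume $|\nabla l|^2\ge c\,l$. Their convergence proof applies this to batch averages of $l$, with $\eta=1/(2\beta)$. We adopt that reading, and take $\Theta$ convex and closed under updates.

**Proposition C.1.** *Under these hypotheses, a constant policy with $n\ge4\beta/c$ has cost $O(\log(1/\varepsilon))$. On some such instance, every fixed exponential policy with $u>0$ has cost $\Omega(\varepsilon^{-\gamma})$ for some $\gamma>0$.*

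This is the familiar linear convergence of stochastic gradients under interpolation (Bassily et al., 2018). It shows that the ranking of constant and exponential policies in Theorem 4.4 of Yang et al. needs different hypotheses.

*Proof.* As in Dayan and Hinton (1997), Jensen's inequality gives

$$F(\theta')-F(\theta)\le\mathbb E_{\mathcal Q_\theta}[l(x;\theta')-l(x;\theta)].$$

Applying smoothness and $l\ge0$ to a one-sample update gives $|\nabla l|^2\le2l/\eta$. The batch inequality and the law of large numbers give $|\mathbb E_{\mathcal Q_\theta}\nabla l|^2\ge c\mathcal L$. Therefore

$$\mathbb EF(\theta^+)\le F-\frac{\eta c}2\mathcal L+\frac{\beta\eta}n\mathcal L\le F-\frac{\eta c}4\mathcal L.$$

Now $c_2\mathcal L\ge\Delta\ge rF$, and $r$ is bounded below because $\log r$ is Lipschitz on a bounded set. So $\mathbb EF(\theta_t)$ decays geometrically. The bound $\mathbb P(\tau>t)\le\mathbb EF(\theta_t)/\varepsilon$ proves the first claim.

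For the second, take $\Theta=[-1/4,1/4]$ and $\theta_0=1/4$. There are three outputs $0,+,-$, with base masses $1/2,1,1$ and densities

$$p_\theta(0)=e^{-\theta^2/2},\qquad p_\theta(\pm)=\tfrac12\left(1-\tfrac12e^{-\theta^2/2}\right)(1\pm\theta).$$

Append an independent uniform variable $U\in[0,1]$ to the output, and set $\mathcal R=U\mathbf 1\{x=0\}$. Every kept sample has loss $\theta^2/2$, and $\Delta=(1-e^{-\theta^2/2})/4$. The other two losses are nonnegative and smooth, with derivatives bounded away from zero. The hypotheses therefore hold.

Here $\theta_t=(1-\eta)^t\theta_0$ for every policy, so $\tau=\Theta(\log(1/\varepsilon))$. An exponential policy keeps at least $(1+u)^{\tau-1}$ samples. ∎

### C.2 Limitations

The restriction on batch sizes for non-diffuse instances cannot simply be dropped. Give each $x\in\{\pm1/2\}^d$ reward one and probability $2^{-d-1}e^{-|x-\theta|^2/2}$, and put the remaining mass on a rejected symbol. With $\Theta=[-1,1]^d$ and $\eta=1$, Assumptions B.1–B.3 hold and the update is the batch mean. Two opposite samples land exactly on $\theta^*=0$, so the policy $n_t=2$ has bounded expected cost. We do not claim that $\varepsilon^{-1/2}$ is the smallest sufficient threshold.

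Theorem 4.4 determines the constant exactly only in the limit of large effective dimension, taken after $\varepsilon\to0$. In fixed dimension it gives the stated bounds. Its schedule uses $H$ and $\Sigma$, which would have to be estimated in practice. The lower bounds concern batch sizes chosen before each round, with a fixed learning rate. We report no experiments, and we do not claim that large neural generators satisfy Assumption B.2.
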